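\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\Ltwo}{\mathcal{L}^2_{\rho_\X}}
\newcommand{\Risk}{\mathcal{E}^{\ell}}
\newcommand{\Opt}{\mathcal{E}^{*}}
\newcommand{\fopt}{f^{\ell}_{\rho}}
\newcommand{\nK}[1]{\|#1\|_K}
\newcommand{\nL}[1]{\|#1\|_{\rho}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_K}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Convergence Rates of\\ Parameter-free Stochastic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orabona's PiSTOL algorithm trains a kernel predictor in one pass over the data and adapts both to the smoothness of the target function and to the size of the optimal risk. We give a short, self-contained proof of this theorem and of the regret bound behind it, for the same algorithm and the whole range of its parameters. The regret bound follows from writing the exponent of the potential as a convex combination. The rates follow from testing the regret bound on one spectral truncation of the target, at a level determined by the algorithm's own expected risk.
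\end{abstract}

\section{Introduction}
\label{sec:intro}

In an infinite dimensional Reproducing Kernel Hilbert Space (RKHS), the step size of stochastic gradient descent acts as a regularization parameter. Its best value depends on the smoothness of the target function~\cite{YingP08}, which the learner does not know.

Orabona~\cite{Orabona14} removed the need for this knowledge with an algorithm from online convex optimization, named PiSTOL. His main result~\cite[Theorem~2]{Orabona14} says that, for a target of smoothness $\beta\le\frac12$, the excess risk after $T$ samples is $\tilde{\mathcal O}(T^{-\frac{2\beta}{2\beta+1}})$, and that it improves to $\tilde{\mathcal O}(T^{-\frac{2\beta}{\beta+1}})$ as the optimal risk goes to zero. It rests on a regret bound~\cite[Theorem~1]{Orabona14} that is nearly linear in the norm of the competitor.

The proof in~\cite{Orabona14} goes through eleven auxiliary lemmas. Its online half reduces each round to two collinear configurations, bounds a Taylor remainder in each, splits both again according to the size of the potential, and ends with an imported estimate of a Fenchel conjugate. Its statistical half solves for the regret, turns norms into squared norms by Young's inequality, and optimizes the resulting auxiliary parameters along three branches.

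\emph{We prove both theorems in full from a single lemma, whose proof has no cases and works directly in the Hilbert space.} No result of~\cite{Orabona14} is assumed, and the only background needed beyond elementary inequalities is the spectral decomposition of the kernel operator.

Sec.~\ref{sec:def} fixes the notation and Sec.~\ref{sec:idea} describes the two ideas. The regret bound is stated in Sec.~\ref{sec:regret} and the rates in Sec.~\ref{sec:rates}. We compare with other analyses in Sec.~\ref{sec:related} and close in Sec.~\ref{sec:disc}. The Appendix contains the complete proofs.

\section{Problem Setting and Definitions}
\label{sec:def}

We work in the setting of~\cite{Orabona14}. Let $K$ be a Mercer kernel on a compact set $\X\subset\R^d$, with RKHS $\HK$, so that $f(\bx)=\ip{f}{K(\bx,\cdot)}$ for $f\in\HK$. A function on $\R$ is \emph{$H$-smooth} if it has an $H$-Lipschitz derivative, where $H>0$.

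In round $t$ of the online problem, the learner chooses $f_t\in\HK$ and incurs $\ell_t(f_t(\bx_t))$, for an arbitrary input $\bx_t\in\X$ and loss $\ell_t:\R\to\R_+$. Its \emph{regret} against $h\in\HK$ is
\[
\mathrm{Regret}_T(h):=\sum_{t=1}^T\big[\ell_t(f_t(\bx_t))-\ell_t(h(\bx_t))\big].
\]

In the statistical problem, the pairs $(\bx_t,y_t)$ are drawn independently from a distribution $\rho$ on $\X\times[-1,1]$, and $\ell_t(z)=\ell(y_tz)$ for a fixed $\ell:\R\to\R_+$. We write $\rho_\X$ for the marginal on $\X$ and $\nL{\cdot}$ for the norm of $\Ltwo$. The \emph{$\ell$-risk} is $\Risk(f):=\int\ell(yf(\bx))\,d\rho$. The \emph{target} $\fopt$ assigns to $\bx$ a minimizer of the conditional risk $z\mapsto\int\ell(yz)\,d\rho(y|\bx)$, and $\Opt:=\Risk(\fopt)$ is the optimal risk.

The operator $L_Kf:=\int K(\cdot,\bx)f(\bx)\,d\rho_\X$ is compact and positive on $\Ltwo$. Let $\lambda_i$ be its positive eigenvalues, with orthonormal eigenfunctions $\Phi_i$. Only finitely many $\lambda_i$ exceed any given $\tau>0$, and the functions $\sqrt{\lambda_i}\,\Phi_i$ are orthonormal in $\HK$~\cite[Chapter~4]{CuckerZ07}. For $\beta>0$, the smoothness assumption $\fopt\in L_K^\beta(\Ltwo)$ means that, for some finite $G$,
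\begin{equation}
\label{eq:source}
\fopt=\sum_i\lambda_i^\beta c_i\Phi_i\quad\text{in }\Ltwo,\qquad \sum_i c_i^2\le G^2 .
\end{equation}

\section{A Gentle Start: A Convex Combination and a Single Competitor}
\label{sec:idea}

This section is only an outline, and the proofs do not depend on it.

PiSTOL keeps a sum $g$ of negative gradients and a scale $\alpha$. Up to a constant factor, it predicts with the gradient in $g$ of the potential $e^q$, where $q=\nK{g}^2/(2\alpha)$. When a new vector $k$ arrives, this prediction earns $xe^q$, where $x=\ip{g}{k}/\alpha$, and the algorithm ensures $|x|\le\frac12$. We have to show that the new potential is not much larger than $(1+x)e^q$.

Suppose that the scale grows to $\alpha'=\alpha+c\nK{k}^2$, and let $\theta=1-\alpha/\alpha'$. The new exponent is a convex combination:
\[
\frac{\nK{g+k}^2}{2\alpha'}=(1-\theta)(q+x)+\theta\,\frac1{2c}
\le(1-\theta)(q+x-x^2)+\theta\Big(\frac{2q}{c}+\frac1{2c}\Big),
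\]
where the inequality is Cauchy--Schwarz. By convexity we may exponentiate the two points separately. The first gives at most $(1+x)e^q$. For $c>2$ the second gives a function that grows more slowly than $e^q$, so it exceeds $(1+x)e^q$ by at most a constant. The error in one round is therefore $\mathcal O(\theta)$, however large the potential is.

For the rates, let $R$ be the average expected risk of the iterates. Ignoring logarithms and lower order terms, the regret bound gives
\[
R-\Opt\lesssim\nL{h-\fopt}^2+\varepsilon\nK{h},\qquad \varepsilon=(R/T^2)^{1/4}.
\]
It is tempting to solve for $R$ first and choose $h$ afterwards, and this order leads to the three branches in~\cite{Orabona14}. But $R$ is a deterministic number, so $h$ may depend on it. One truncation of~\eqref{eq:source} makes both terms of order $\varepsilon^{\frac{4\beta}{2\beta+1}}$. The two rates then correspond to $R\approx\Opt$ and $R\approx R-\Opt$.

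\section{PiSTOL and Its Regret}
\label{sec:regret}

\begin{algorithm}[t]
\caption{PiSTOL~\cite{Orabona14}.}
\label{alg:pistol}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $a,b,L>0$. Start from $g_0=0\in\HK$ and $\alpha_0=aL$
\FOR{$t=1,\dots,T$}
\STATE Predict with $f_t=\frac{b}{\alpha_{t-1}}\exp\Big(\frac{\nK{g_{t-1}}^2}{2\alpha_{t-1}}\Big)\,g_{t-1}$
\STATE Observe $\bx_t$ and a subgradient $s_t\in\partial\ell_t(f_t(\bx_t))$, and let $k_t=-s_tK(\bx_t,\cdot)$
\STATE Let $g_t=g_{t-1}+k_t$ and $\alpha_t=\alpha_{t-1}+a\nK{k_t}$
\ENDFOR
\STATE \textbf{Output:} $\bar f_T=\frac1T\sum_{t=1}^Tf_t$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:pistol} recalls PiSTOL. Its guarantee on arbitrary sequences is the following.

\begin{theorem}
\label{thm:regret}
Let $a\ge\frac94L$. Suppose that, in every round, $K(\bx_t,\bx_t)\le1$ and $\ell_t$ is convex and $L$-Lipschitz. Then, for all $T\ge1$ and $h\in\HK$,
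\[
\mathrm{Regret}_T(h)\le\nK{h}\sqrt{2a\Big(L+\sum_{t=1}^{T-1}|s_t|\Big)\ln\Big(1+\frac{\nK{h}\sqrt{aLT}}{b}\Big)}+\frac{4bL}{a}\ln(1+T).
\]
\end{theorem}

The first term is exactly the one in~\cite[Theorem~1]{Orabona14}. The second term there is $b\,\phi(L/a)\ln(1+T)$, where
\[
\phi(r)=\frac r2\cdot\frac{\big(e^{r/2}(r+1)+2\big)^2}{1-re^{r/2}-r}.
\]
For $0<r\le\frac49$ the square is at least $9$ and the denominator lies in $(0,1)$, so $\phi(r)\ge\frac92r>4r$. Hence Theorem~\ref{thm:regret} implies the original bound for every admissible $a$. At $a=\frac94L$, the coefficient of $b\ln(1+T)$ drops from more than $6000$ to $\frac{16}{9}$.

\section{Convergence Results}
\label{sec:rates}

We now state the main theorem, with its logarithmic factors made explicit.

\begin{theorem}
\label{thm:rates}
Let $a\ge\frac94L$. Suppose that, for $\rho$-almost every $(\bx,y)$, we have $K(\bx,\bx)\le1$ and the function $z\mapsto\ell(yz)$ is convex, $L$-Lipschitz, and $H$-smooth.\footnote{Since $|y|\le1$, it suffices that $\ell$ has these three properties.} Suppose also that~\eqref{eq:source} holds with $0<\beta\le\frac12$. Then, for all $T\ge1$, with $n:=T/\ln(1+T)$,
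\[
\E[\Risk(\bar f_T)]-\Opt\le C\max\Big\{(\Opt)^{\frac{\beta}{2\beta+1}}\,n^{-\frac{2\beta}{2\beta+1}},\ n^{-\frac{2\beta}{\beta+1}}\Big\},
\]
where $C$ depends only on $a,b,L,H$, and $G$.
\end{theorem}

In particular, for every $0<\beta\le\frac12$ the excess risk is
\[
\tilde{\mathcal O}\Big(\max\Big\{(\Opt+1/T)^{\frac{\beta}{2\beta+1}}\,T^{-\frac{2\beta}{2\beta+1}},\ T^{-\frac{2\beta}{\beta+1}}\Big\}\Big),
\]
where $\tilde{\mathcal O}$ suppresses logarithmic factors. For $\beta\le\frac13$ this is the statement of~\cite[Theorem~2]{Orabona14}. For $\beta>\frac13$ that statement has a third term in the maximum, $(\Opt+1/T)^{\frac{3\beta-1}{4\beta}}T^{-\frac12}$, so it follows as well. The third term is a weighted geometric mean of the other two. Dropping it thus leaves the rate unchanged, and shows that nothing special happens at $\beta=\frac13$.

\section{Related Work}
\label{sec:related}

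The closest work is~\cite{Orabona14}. The algorithm, its potential, the rates, and the insight that a regret linear in $\nK{h}$ adapts to $\beta$ all come from there. We know of no other proof of its two theorems for the PiSTOL iterates. Deducing a regret bound from a lower bound on the cumulative reward is the method of McMahan and Orabona~\cite{McMahanO14}.

Later analyses of parameter-free learning concern other algorithms. Orabona and P\'al~\cite{OrabonaP16} introduced coin betting and the Krichevsky--Trofimov algorithm, recently rederived by conic lifting~\cite{GrandClementKO26}. Its bound in~\cite{OrabonaP16} depends on $T$ instead of the observed gradients, so it does not yield the improvement for small $\Opt$. Bounds with sums of absolute values appear, through scalar potentials, in~\cite{LuoS15} for experts and in~\cite{OrabonaT17} for coordinate-wise betting. Cutkosky and Orabona~\cite{CutkoskyO18} obtain a stronger dependence, on the squared gradients, by combining a betting reduction, the Online Newton Step, and a reduction to one dimension.

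One-round inequalities for exponential potentials of a vector argument are proved in~\cite{Kotlowski17,MhammediK20,Universal26}. Of these, the short argument in~\cite[Lemma~6]{Universal26} is the nearest to ours: it bounds the increment of the exponent and then applies a variant of $e^{x-x^2}\le1+x$. We too use a variant of this inequality, which is familiar from the Prod algorithm~\cite{CesaBianchiMS07} and from~\cite{CutkoskyO18}. The potentials in those works carry a decreasing factor that pays for the error of each round, and this factor changes the predictions. PiSTOL has no such factor, so its error must be bounded independently of the size of the potential. The convex combination in Sec.~\ref{sec:idea} is our way of doing so.

On the statistical side, we use the online-to-batch conversion of~\cite{CesaBianchiCG04} and the self-bounding property of smooth losses as in~\cite{SrebroST10,Orabona14}, and we reprove both. Spectral truncation is a classical regularization method, see~\cite{BauerPR07}, and implicit inequalities are routine in small-loss bounds. What we change is the order of these steps. For the square loss, Jun, Cutkosky, and Orabona~\cite{JunCO19} give a short proof of faster low-noise rates, for a ridge regression method whose regularization has to be tuned.

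\section{Discussion}
\label{sec:disc}

The analysis of PiSTOL comes down to a convexity inequality in each round and the choice of one competitor at the end. The two parts are independent: the proof of Theorem~\ref{thm:rates} uses Theorem~\ref{thm:regret} only through its statement. The outline in Sec.~\ref{sec:idea} also explains why $a$ is taken somewhat larger than $2L$, since this makes the exponent $2q/c$ smaller than $q$. Like the original, our result holds in expectation and gains nothing from smoothness beyond $\beta=\frac12$.

{\small
\begin{thebibliography}{99}

\bibitem{BauerPR07}
F.~Bauer, S.~Pereverzev, and L.~Rosasco.
On regularization algorithms in learning theory.
\emph{Journal of Complexity}, 23(1):52--72, 2007.

\bibitem{CesaBianchiCG04}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
On the generalization ability of on-line learning algorithms.
\emph{IEEE Transactions on Information Theory}, 50(9):2050--2057, 2004.

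\bibitem{CesaBianchiMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66:321--352, 2007.

\bibitem{CuckerZ07}
F.~Cucker and D.-X. Zhou.
\emph{Learning Theory: An Approximation Theory Viewpoint}.
Cambridge University Press, 2007.

\bibitem{CutkoskyO18}
A.~Cutkosky and F.~Orabona.
Black-box reductions for parameter-free online learning in Banach spaces.
In \emph{COLT}, 2018. arXiv:1802.06293.

\bibitem{GrandClementKO26}
J.~Grand-Cl\'ement, J.~Kwon, and F.~Orabona.
Conic-lifting for learning-rate-free convex optimization.
arXiv:2610.39531, 2026.

\bibitem{JunCO19}
K.-S. Jun, A.~Cutkosky, and F.~Orabona.
Kernel truncated randomized ridge regression: Optimal rates and low noise acceleration.
In \emph{NeurIPS}, 2019. arXiv:1905.10680.

\bibitem{Kotlowski17}
W.~Kot{\l}owski.
Scale-invariant unconstrained online learning.
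In \emph{ALT}, 2017. arXiv:1708.07042.

\bibitem{LuoS15}
H.~Luo and R.~E. Schapire.
Achieving all with no parameters: Adaptive NormalHedge.
arXiv:1502.05934, 2015.

\bibitem{McMahanO14}
H.~B. McMahan and F.~Orabona.
Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations.
In \emph{COLT}, 2014. arXiv:1403.0628.

\bibitem{MhammediK20}
Z.~Mhammedi and W.~M. Koolen.
Lipschitz and comparator-norm adaptivity in online learning.
In \emph{COLT}, 2020.

\bibitem{Orabona14}
F.~Orabona.
Simultaneous model selection and optimization through parameter-free stochastic learning.
In \emph{NIPS}, 2014. arXiv:1406.3816.

\bibitem{OrabonaP16}
F.~Orabona and D.~P\'al.
Coin betting and parameter-free online learning.
In \emph{NIPS}, 2016. arXiv:1602.04128.

\bibitem{OrabonaT17}
F.~Orabona and T.~Tommasi.
Training deep networks without learning rates through coin betting.
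In \emph{NIPS}, 2017. arXiv:1705.07795.

\bibitem{Universal26}
\emph{Revisiting universal online convex optimization}.
Preprint, arXiv:2612.49342.

\bibitem{SrebroST10}
N.~Srebro, K.~Sridharan, and A.~Tewari.
Smoothness, low noise and fast rates.
In \emph{NIPS}, 2010.

\bibitem{YingP08}
Y.~Ying and M.~Pontil.
Online gradient descent learning algorithms.
\emph{Foundations of Computational Mathematics}, 8(5):561--596, 2008.

\end{thebibliography}
}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:regret}}

We begin with two scalar inequalities. For $|x|\le\frac49$ and $q\in\R$,
\begin{equation}
\label{eq:scalar}
e^{x-\frac34x^2}\le1+x
\qquad\text{and}\qquad
e^{\frac23q+\frac29}\le\tfrac59e^q+1 .
\end{equation}
For the first, the power series of the logarithm gives
\[
x-\ln(1+x)\le x^2\Big(\frac12+\frac{|x|}3+\frac{x^2}{4(1-|x|)}\Big)\le x^2\Big(\frac12+\frac4{27}+\frac4{45}\Big)\le\frac34x^2.
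\]
For the second, the AM--GM inequality gives $\frac5{18}e^q+\frac5{18}e^q+1\ge(\frac{25}{12}e^{2q})^{1/3}$, and $\frac{25}{12}>2>e^{2/3}$.

\begin{lemma}
\label{lem:step}
Let $g,k\in\HK$ and $\alpha>0$, and put $q=\frac{\nK{g}^2}{2\alpha}$ and $x=\frac{\ip{g}{k}}{\alpha}$. If $|x|\le\frac49$ and $\alpha'\ge\alpha+\frac94\nK{k}^2$, then
\[
\exp\Big(\frac{\nK{g+k}^2}{2\alpha'}\Big)\le(1+x)e^q+\frac{9\nK{k}^2}{4\alpha}.
\]
\end{lemma}

\begin{proof}
The left side is nonincreasing in $\alpha'$, so we may take $\alpha'=\alpha+\frac94\nK{k}^2$. Let $\theta=1-\frac{\alpha}{\alpha'}=\frac{9\nK{k}^2}{4\alpha'}\in[0,1)$. By Cauchy--Schwarz, $(1-\theta)x^2\le\frac{\nK{g}^2\nK{k}^2}{\alpha\alpha'}=\frac89\theta q$. Expanding the square, we get
\[
\frac{\nK{g+k}^2}{2\alpha'}=(1-\theta)(q+x)+\tfrac29\theta
\le(1-\theta)\big(q+x-\tfrac34x^2\big)+\theta\big(\tfrac23q+\tfrac29\big).
\]
By the convexity of the exponential, \eqref{eq:scalar}, and $\frac59\le1+x$,
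\[
\exp\Big(\frac{\nK{g+k}^2}{2\alpha'}\Big)\le(1-\theta)(1+x)e^q+\theta\big(\tfrac59e^q+1\big)\le(1+x)e^q+\theta .
\]
Finally, $\theta\le9\nK{k}^2/(4\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $r=L/a\le\frac49$ and $q_t=\nK{g_t}^2/(2\alpha_t)$. Since $\nK{k_t}\le|s_t|\le L$, the triangle inequality gives
\begin{equation}
\label{eq:size}
\max\{\nK{g_{t-1}},\nK{g_t}\}\le L+\sum_{i<t}\nK{k_i}=\frac{\alpha_{t-1}}{a}\le L+\sum_{i<t}|s_i|\le Lt .
\end{equation}

\textbf{Summing over the rounds.}
By~\eqref{eq:size}, $|\ip{g_{t-1}}{k_t}|\le r\alpha_{t-1}$. Moreover, $\alpha_t-\alpha_{t-1}=a\nK{k_t}\ge\frac94\nK{k_t}^2$. Hence Lemma~\ref{lem:step} applies to $(g,k,\alpha,\alpha')=(g_{t-1},k_t,\alpha_{t-1},\alpha_t)$ and gives
\[
be^{q_t}-be^{q_{t-1}}-\ip{f_t}{k_t}\le\frac94br\,\frac{a\nK{k_t}}{\alpha_{t-1}}\le\frac94br\log_2\frac{\alpha_t}{\alpha_{t-1}},
\]
where we used $v\le\log_2(1+v)$ for $v=a\nK{k_t}/\alpha_{t-1}\in[0,1]$. Sum over $t$, noting that $q_0=0$ and $\alpha_T/\alpha_0\le1+T$. By the convexity of the losses,
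\begin{equation}
\label{eq:sum}
\mathrm{Regret}_T(h)\le\sum_{t=1}^T\ip{h-f_t}{k_t}\le\nK{h}\nK{g_T}-b(e^{q_T}-1)+\frac94br\log_2(1+T).
\end{equation}

\textbf{Eliminating $g_T$.}
Put
\[
u=\frac{\nK{h}\sqrt{\alpha_{T-1}}}{b},\qquad z=\frac{\nK{g_T}}{\sqrt{\alpha_{T-1}}},\qquad \delta=z-\sqrt{2\ln(1+u)},
\]
so that $\nK{h}\nK{g_T}=bu\sqrt{2\ln(1+u)}+bu\delta$. We claim that $u\delta\le e^{q_T}-1+\frac r2$. This is clear if $\delta\le0$. If $\delta>0$, then~\eqref{eq:size} and $\alpha_{T-1}\le\alpha_T$ give
\[
2q_T=z^2-\frac{a\nK{k_T}\nK{g_T}^2}{\alpha_{T-1}\alpha_T}\ge z^2-r\ge2\ln(1+u)+\delta^2-r .
\]
The claim follows, because $r\le1$ and so
\[
e^{q_T}\ge(1+u)\Big(1+\frac{\delta^2-r}{2}\Big)\ge1-\frac r2+u\,\frac{1+\delta^2}{2}\ge1-\frac r2+u\delta .
\]
Substituting in~\eqref{eq:sum}, we obtain
\[
\mathrm{Regret}_T(h)\le bu\sqrt{2\ln(1+u)}+br\Big(\frac12+\frac94\log_2(1+T)\Big).
\]
The two upper bounds on $\alpha_{T-1}$ in~\eqref{eq:size} turn the first term into the one stated. The second is at most $\frac{11}4br\log_2(1+T)\le4br\ln(1+T)$, since $\ln2>\frac{11}{16}$.
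\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

An $H$-smooth function $\psi$ satisfies $\psi(z+v)\le\psi(z)+\psi'(z)v+\frac H2v^2$. We use this twice. First, take $\psi=\ell_t\ge0$, $z=f_t(\bx_t)$, and $v=-s_t/H$. Second, let $\psi$ be the conditional risk at $\bx$, which is $H$-smooth and has zero derivative at its minimizer $z=\fopt(\bx)$, take $v=h(\bx)-\fopt(\bx)$, and integrate over $\bx$. The results are
\begin{equation}
\label{eq:smooth}
s_t^2\le2H\,\ell_t(f_t(\bx_t))
\qquad\text{and}\qquad
\Risk(h)-\Opt\le\frac H2\nL{h-\fopt}^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We write $\lesssim$ for an inequality up to a factor that depends only on $a,b,L,H,G$. Note that $1\le n\le2T$. Define
\[
\gamma=\frac{\beta}{2\beta+1}\le\frac14,\qquad
R=\frac1T\sum_{t=1}^T\E[\Risk(f_t)],\qquad
\Delta=R-\Opt,\qquad
\varepsilon=\Big(\frac{R+1/n}{n^2}\Big)^{\frac14}\ge\frac1n .
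\]
These numbers are finite, because~\eqref{eq:size} bounds each $\nK{f_t}$ deterministically. By convexity $\E[\Risk(\bar f_T)]\le R$, so it suffices to bound $\Delta$.

\textbf{Taking expectations.}
Since $f_t$ is independent of $(\bx_t,y_t)$, we have $\E\sum_{t=1}^T\ell_t(f_t(\bx_t))=TR$. Let $S=L+\sum_{t<T}|s_t|$. Cauchy--Schwarz and~\eqref{eq:smooth} give $\E[S^2]\le T(L^2+2HTR)\lesssim T^2n^2\varepsilon^4$. By Jensen's inequality, $\E\sqrt S\lesssim\varepsilon\sqrt{Tn}=\varepsilon T/\sqrt{\ln(1+T)}$. Now take expectations in Theorem~\ref{thm:regret}, divide by $T$, and use~\eqref{eq:smooth} again. For every deterministic $h\in\HK$,
\begin{equation}
\label{eq:oracle}
\Delta\lesssim\nL{h-\fopt}^2+\varepsilon\nK{h}\sqrt{\frac{\ln\big(1+\nK{h}\sqrt{aLT}/b\big)}{\ln(1+T)}}+\frac1n .
\end{equation}

\textbf{Choosing the competitor.}
Let $\tau=\varepsilon^{\frac{2}{2\beta+1}}$ and $h=\sum_{\lambda_i>\tau}\lambda_i^\beta c_i\Phi_i$. This finite sum lies in $\HK$ and does not depend on the sample. As $0<\beta\le\frac12$,
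\begin{align*}
\nL{h-\fopt}^2&=\sum_{\lambda_i\le\tau}\lambda_i^{2\beta}c_i^2\le G^2\tau^{2\beta}=G^2\varepsilon^{4\gamma},\\
\nK{h}&=\Big(\sum_{\lambda_i>\tau}\lambda_i^{2\beta-1}c_i^2\Big)^{\frac12}\le G\tau^{\beta-\frac12}=G\varepsilon^{4\gamma-1}.
\end{align*}
Since $\varepsilon\ge1/n$ and $0<4\gamma\le1$, we have $\nK{h}\le Gn\le2GT$, so the ratio of logarithms in~\eqref{eq:oracle} is $\lesssim1$. For the same reason, $1/n\le\varepsilon^{4\gamma}$. All three terms in~\eqref{eq:oracle} are thus $\lesssim\varepsilon^{4\gamma}$, that is,
\[
\Delta\lesssim\Big(\frac{\Opt+\Delta+1/n}{n^2}\Big)^{\gamma}.
\]

\textbf{Reading off the rates.}
Consider the largest of the three summands in the numerator. If it is $\Opt$, then $\Delta\lesssim(\Opt)^\gamma n^{-2\gamma}$, which is the first term of the stated maximum. If it is $\Delta$, then $\Delta^{1-\gamma}\lesssim n^{-2\gamma}$, and $1-\gamma\ge\frac34$ gives $\Delta\lesssim n^{-\frac{2\gamma}{1-\gamma}}=n^{-\frac{2\beta}{\beta+1}}$. If it is $1/n$, then $\Delta\le1/n\le n^{-\frac{2\beta}{\beta+1}}$.
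\end{proof}

\end{document}
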